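# PIECEWISE ANALYTIC SYNTHESIS AND CHAOS IN LINEAR-QUADRATIC OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strictly convex linear-quadratic control problems with constant coefficients on a finite time interval are studied as functions of the initial state. For every continuous piecewise affine map of a cube into itself, a regulator with mixed linear constraints is constructed whose optimal trajectories, from an open set of initial states, iterate the map exactly and infinitely often. One such regulator has ten states, is controllable, and has strictly feasible controls at every state. On an open set its value function has dense points of nondifferentiability and each critical region is confined to a hyperplane. Its feedback is not piecewise analytic, even with countably many pieces. A criterion for penalty formulations follows. A finite penalty of Rockafellar's type yields a piecewise analytic synthesis in all strictly convex constant-coefficient problems built from it if and only if it is differentiable.

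**Key words.** Linear-quadratic programming, optimal synthesis, critical regions, mixed constraints, exact penalties, chattering

**AMS(MOS) subject classifications.** 49N10, 49N35, 90C31

## 1. Introduction.

The solution of a strictly convex quadratic program is a piecewise affine function of the right-hand sides, and its optimal value is piecewise quadratic. A constrained regulator in discrete time can therefore be solved once for all initial states. The state space splits into finitely many *critical regions*, each with its own active constraints and its own formula for the control; see Bemporad, Morari, Dua and Pistikopoulos [1].

In continuous time one hopes for a similar description with analytic pieces. This idea underlies the regular synthesis of Boltyanskii [2]. Brunovský [3] established such a synthesis for linear-quadratic problems with linear constraints on the controls alone, and Halická [4] treated a class of linear-convex problems. Critical regions for constrained regulators in continuous time have been computed by Sakizlis, Perkins and Pistikopoulos [5] and, for two states and one input with mixed constraints, by Lamakani and Pistikopoulos [6].

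A general framework for mixed constraints and penalties is the intertemporal linear-quadratic programming of Rockafellar [7]. Under two finiteness conditions it recovers the existence and duality theorems of finite-dimensional quadratic programming. Our purpose is to determine when the piecewise description of solutions is recovered as well.

We work with two strictly convex models, both with constant coefficients. The first is the *regulator*

$$(\mathcal R)\qquad \text{minimize } \tfrac12\int_0^1(|x|^2+|u|^2)\,dt\quad\text{subject to } \dot x=Ax+Bu,\ \ x(0)=\xi,\ \ Cx+Du\ge q.$$

It will always be assumed that

$$D\hat u>0\quad\text{for some vector }\hat u. \tag{1.1}$$

Thus every state admits a strictly feasible control, and there are no state constraints, explicit or implicit.

The second model uses a penalty of the type introduced in [7],

$$\rho(s)=\rho_{V,Q}(s)=\sup_{v\in V}\{s\cdot v-\tfrac12v\cdot Qv\},$$

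with $V$ a nonempty convex polyhedron and $Q$ symmetric and positive semidefinite. We suppose $\rho$ finite everywhere and consider

$$(\mathcal P_\rho)\qquad \begin{aligned}&\text{minimize } \int_0^1\Big[f(x,u)+\sum_{j=1}^N\rho(q_j-C_jx-D_ju)\Big]dt\\ &\text{subject to } \dot x=Ax+Bu,\ \ x(0)=\xi,\ \ u\in U.\end{aligned}$$

Here $f$ is a quadratic polynomial with positive definite Hessian and $U$ is a nonempty convex polyhedron. Writing $f$ as a small multiple of $|u|^2$ plus a sum of squares and an affine function puts $(\mathcal P_\rho)$ in the format of [7], with both finiteness conditions satisfied.

In either model the optimal control is unique and continuous. Let $\Phi(\xi)$ be the optimal value and $\kappa(\xi)=u(0)$ the optimal feedback at the initial time. We say there is a *piecewise analytic synthesis* if the state space has a locally finite partition into analytic submanifolds on each of which $\Phi$ and $\kappa$ are analytic. Two initial states of $(\mathcal R)$ lie in the same *critical region* if their optimal processes have the same active constraints at corresponding times, under some increasing homeomorphism of $[0,1]$.

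The main results are in §5. Theorem 5.1 gives a controllable regulator, with the origin interior to its constraints, and an open set of initial states on no open part of which $\Phi$ is differentiable. Uncountably many critical regions are needed to cover that set. Theorem 5.2 says that all problems $(\mathcal P_\rho)$ with a given $\rho$ have a piecewise analytic synthesis exactly when $\rho$ is differentiable. Both rest on Theorem 4.1, by which optimal trajectories can be made to iterate any continuous piecewise affine map of a cube. The model behind this is analyzed in §3. The positive half of the criterion, in §2, follows the approach of [3] and is a short deduction from switching bounds of Sussmann [8] and Shen [9].

Several kinds of irregularity are already known. Fuller [10] found optimal controls with infinitely many switchings, although his value function is still piecewise analytic. Łojasiewicz and Sussmann [11] gave reachable sets and optimal cost functions that are not subanalytic. Closest to our subject is the work of Zelikin, Lokutsievskii and Hildebrand [12], who found chaotic switching along a fractal family of trajectories in a Fuller-type problem with no cost on the control. Here the cost is positive definite, the chaotic trajectories fill an open set, their dynamics can be prescribed, and the singularities of the value function are dense in that set.

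Some of our devices have precedents too. Boldrin and Montrucchio [13] realized arbitrary smooth dynamics as optimal policies under heavy discounting. Hempel, Goulart and Lygeros [14] used differences of convex functions to obtain piecewise affine maps from parametric programs. Iteration with two alternating registers appears in Branicky [15], and infinitely many steps in finite time in Asarin and Maler [16]. In our setting the clock is itself being optimized, and the registers disturb it at every step. The difficulty is to show that the iteration nevertheless remains exact.

## 2. Optimality conditions and the piecewise analytic case.

We shall need $(\mathcal R)$ on intervals $[0,T]$ with $T\le1$. Controls are taken in $\mathcal L^2$, and $J_t$ denotes the cost incurred over $[t,T]$.

A mapping that is single-valued on a whole Euclidean space, and whose graph is a finite union of convex polyhedra, is continuous and piecewise affine; cf. Robinson [17]. We use this fact without further comment.

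**PROPOSITION 2.1.** *Under* (1.1), *$\Phi$ is finite and convex. Each $\xi$ has a unique optimal process $(x,u)$. Its control is continuous in $t$, and its trajectory depends continuously on $\xi$ in the uniform norm. A feasible process is optimal if and only if there are multipliers $v\ge0$ and a costate $y$ with*

$$u=B^*y+D^*v,\qquad -\dot y=A^*y+C^*v-x,\qquad y(T)=0,\qquad v\cdot(Cx+Du-q)=0. \tag{2.1}$$

*For $\xi$ in a bounded set these can be chosen with $x,u,y,v$ uniformly bounded. Moreover, every process $(\tilde x,\tilde u)$ that is feasible on $[t,T]$, from any state at time $t$, satisfies*

$$J_t(\tilde x,\tilde u)-J_t(x,u)\ge y(t)\cdot(x(t)-\tilde x(t))+\int_t^T v\cdot(C\tilde x+D\tilde u-q)\,d\tau. \tag{2.2}$$

*Proof.* Let $\Psi(\xi,w)$ be the optimal value with $q$ replaced by $q+w(t)$, where $w\in\mathcal L^2$. The feedback
$$u=\hat u\,\max_i\,[(q+w-Cx)_i/(D\hat u)_i]_+$$
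is feasible and Lipschitz in $x$. Hence the nonnegative convex function $\Psi$ is bounded on bounded sets, and therefore Lipschitz on bounded sets.

Existence and uniqueness follow from strong convexity. Averaging the optimal processes for $\xi$ and $\xi'$ gives
$$\tfrac14\int_0^T|u-u'|^2dt\le\Phi(\xi)+\Phi(\xi')-2\Phi(\tfrac12(\xi+\xi')),$$
which proves continuous dependence.

Take a subgradient $v$ of $\Psi(\xi,\cdot)$ at $0$. It is nonnegative, and bounded in $\mathcal L^2$ when $\xi$ is bounded. Every process from $\xi$, feasible or not, has
$$J_0(\tilde x,\tilde u)\ge\Phi(\xi)+\int_0^Tv\cdot(C\tilde x+D\tilde u-q)\,dt.$$
So the optimal process satisfies complementary slackness and minimizes the Lagrangian without constraints. This gives (2.1), with $y$ bounded.

By (2.1), $u(t)$ is the projection of $B^*y(t)$ on $\{u\mid Du\ge q-Cx(t)\}$. It is therefore a continuous function of $(x(t),y(t))$. The identity $v\cdot D\hat u=(u-B^*y)\cdot\hat u$ then bounds $v$.

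Finally, put $\delta x=\tilde x-x$ and $\delta u=\tilde u-u$. From (2.1),
$$\frac d{dt}(y\cdot\delta x)=x\cdot\delta x+u\cdot\delta u-v\cdot(C\tilde x+D\tilde u-q).$$
Integration and convexity yield (2.2), and with it the sufficiency of (2.1). □

**THEOREM 2.2.** *A piecewise analytic synthesis exists*

(a) *for $(\mathcal R)$ under* (1.1), *if at every feasible pair $(x,u)$ the active rows of $D$ are linearly independent;*

(b) *for $(\mathcal P_\rho)$, if $\rho$ is differentiable.*

*Proof.* In case (a), feasibility and the algebraic conditions in (2.1) determine $(u,v)$ uniquely from $(x,y)$, and hence in a piecewise affine manner.

In case (b) the integrand $I(x,u)$ is piecewise linear-quadratic [7, Prop. 2.3], and its gradient is continuous and piecewise affine. By [7, Thms. 6.3 and 6.5], optimality is equivalent to
$$u=\operatorname*{argmin}_{u'\in U}\{I(x,u')-y\cdot Bu'\},\qquad \dot y=\nabla_xI(x,u)-A^*y,\qquad y(1)=0.$$

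In both cases, then, $(x,y)$ follows a continuous vector field that is affine on each cell of a finite polyhedral subdivision. We may suppose that on each cell the control is affine and the running cost is quadratic. Since $-y(0)\in\partial\Phi(\xi)$, the initial points $(\xi,y(0))$ remain bounded when $\xi$ ranges over a cube.

For such a vector field and a bounded set of initial points, there is a number $\nu$ such that every trajectory on $[0,1]$ splits into at most $\nu$ arcs, each contained in one cell [8], [9].

Fix a sequence of at most $\nu$ cells. Consider the initial points and arc durations for which the successive affine flows stay in these cells and end at time $1$ with $y=0$. They form a bounded subanalytic set, on which the cost and the initial control are restrictions of analytic functions. The union over all sequences shows that $(\Phi,\kappa)$ has a subanalytic graph over each cube. The stratification theorem for subanalytic mappings [18] gives the required partition. □

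## 3. A regulator with a clock and two registers.

The clock is modeled on the minimization of
$$E(w)=\int\big(|w|+\tfrac12(w'')^2\big)\,d\tau,$$
which is dual to Fuller's problem. We begin with its self-similar solution.

The polynomial $\lambda^4-3\lambda^3-4\lambda^2-3\lambda+1$ changes sign between $1/5$ and $1/4$. Let $\lambda$ be a root in that interval, and set
$$p(\tau)=p_1\tau+\tfrac12p_2\tau^2+\tfrac16p_3\tau^3-\tfrac1{24}\tau^4,$$
$$p_1=\frac{3-5\lambda-3\lambda^2+\lambda^3}{24(1+\lambda)(1+\lambda^2)}>0,\qquad p_2=-\frac{1-\lambda}{2(1+\lambda)(1+\lambda^2)}<0,\qquad p_3=\frac1{1+\lambda}.$$
Substitution shows that

$$p^{(j)}(1)=-\lambda^{4-j}p^{(j)}(0)\qquad\text{for } j=0,1,2,3. \tag{3.1}$$

Only the case $j=1$ uses the equation for $\lambda$.

The concave function $p''$ has $p''(0)<0<p''(1)$, so it has exactly one zero $\theta_2$ in $[0,1]$. Since $p'(0)>0>p'(1)$, it follows that $p'$ has exactly one zero $\theta_1$, and $\theta_1<\theta_2$. In particular $p>0$ on $(0,1)$. Fix numbers $\theta,\theta_3,\theta_4$ with
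$$0<\theta_1<\theta<\theta_2<\theta_3<\theta_4<1.$$

Put $\tau_j=(1-\lambda^j)/(1-\lambda)$ and define
$$\bar w(\tau)=(-1)^j\lambda^{4j}p\big((\tau-\tau_j)/\lambda^j\big)\quad\text{on }[\tau_j,\tau_{j+1}],$$
with $\bar w=0$ from $1/(1-\lambda)$ onward. By (3.1), $\bar w'''$ is Lipschitz. Almost everywhere $-\bar w''''$ is a subgradient of the absolute value at $\bar w$. Two integrations by parts therefore give, on any interval $[0,S]$ with $S\ge2$,

$$E(w)\ge E(\bar w)+\tfrac12\int_0^S|w''-\bar w''|^2d\tau+p_3w(0)-p_2(w'(0)-p_1). \tag{3.2}$$

Now we describe the regulator. Write $\|\cdot\|$ for the maximum norm and $\mathbf 1=(1,\dots,1)$. Call $\Gamma:\mathbf R^m\to\mathbf R^m$ *admissible* if each component is a maximum of finitely many linear forms that vanish at $\mathbf 1$ and have $\ell_1$ norm at most $1$. Then $\|\Gamma(R)\|\le\|R\|$, and $\Gamma$ vanishes on multiples of $\mathbf 1$.

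The states are the clock variables $z_1,z_2$ and two *registers* $X,Y\in\mathbf R^m$. We write $Z=(X,Y)$. The controls are $\dot X,\dot Y$ and five scalars $h,g_+,g_-,c_+,c_-$, with
$$\dot z_1=z_2,\qquad \dot z_2=c_+-c_-.$$
In terms of the abbreviations
$$a_\pm=h-1\pm z_1,\qquad b_\pm=g_\pm\pm z_2,$$
the constraints are, for $i=1,\dots,m$,

$$|\dot Y_i|\le a_+,\qquad|\dot Y_i|\le c_+,\qquad 0\le b_+,\qquad\Gamma_i(X)-Y_i\le a_++b_+, \tag{3.3}$$

$$|\dot X_i|\le a_-,\qquad|\dot X_i|\le c_-,\qquad 0\le b_-,\qquad\Gamma_i(Y)-X_i\le a_-+b_-. \tag{3.4}$$

Each stands for finitely many linear inequalities. We call the first two in each line *speed limits* and the last a *test*.

With the cost of $(\mathcal R)$, this defines a problem $(\mathcal R_\Gamma)$. It is controllable. It satisfies (1.1), because raising all five scalar controls increases every slack. It is also invariant under

$$(z_1,z_2,X,Y)\mapsto(-z_1,-z_2,Y,X), \tag{3.5}$$

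with the subscripts $+$ and $-$ exchanged.

The intended behavior is as follows. While $z_1>0$, the register $X$ is locked, and near the end of this period $Y$ may move. Just after $z_1$ changes sign, both registers are locked and the inequality $Y\ge\Gamma(X)$ is enforced. If $Y$ starts far below $\Gamma(X)$, it should rise to that vector and no further.

To state this precisely, let $\mu_i$ be the sum of the multipliers of the $i$th test in (3.3). For $L>1$ let
$$\mathcal N=\{R\in\mathbf R^m\mid R\ne0,\ R_i\le-\|R\|/L\text{ for all }i\}.$$

**PROPOSITION 3.1.** *Given $m$ and $L$, there is an $\varepsilon\in(0,5^{-6}]$ such that for every admissible $\Gamma$ the following holds with some $\delta>0$. Let $\frac12\le T\le1$ and $0<s\le\delta$, and suppose that*

$$\begin{gathered}0\le z_1(0)\le\delta s^4,\qquad|z_2(0)-p_1s^3|\le\delta s^3,\\ Y(0)\in\mathcal N,\qquad\|Y(0)\|\le s^6,\qquad\|X(0)\|\le\varepsilon\|Y(0)\|.\end{gathered} \tag{3.6}$$

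*Put $t'=\theta s$ and $t''=(1+\lambda\theta)s$. Then the optimal process of $(\mathcal R_\Gamma)$ on $[0,T]$ has these properties.*

(a) *One has $a_\pm=2[\pm z_1]_+$. The first positive zero $t_1$ of $z_1$ lies in $(t',t'')$, and $z_2(t_1)=-p_1s_1^3$ with $s/5\le s_1\le s/4$.*

(b) *The register $X$ is constant on $[0,t'']$. The register $Y$ is constant on $[0,t']$, satisfies $\|Y-\Gamma(X(0))\|\le a_+$ on $[t',t_1]$, and equals $\Gamma(X(0))$ on $[t_1,t'']$.*

(c) *For every choice of multipliers and every $i$, one has $\int_{t_1}^{t''}\mu_i\,dt>0$.*

*Proof.* The number $\varepsilon$ will be specified in Step 3. It suffices to take any sequence of such data with $\delta\to0$ and show that (a), (b), (c) hold eventually. The symbols $O$ and $o$ refer to this sequence, and $c$ denotes positive constants that do not vary along it.

*Step 1: the clock trajectory.* We first construct a competing process. Take $z_1(t)=s^4w(t/s)$, where $w$ has the required initial values, equals $\bar w$ beyond $1$, and tends to $\bar w$ in $C^2$. Take
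$$c_\pm=[\pm\ddot z_1]_+,\qquad g_\pm=|z_2|,\qquad Z(t)=[1-t/s]_+Z(0).$$
Let $h=1+|z_1|+2s^5$ on $[0,s]$ and $h=1+|z_1|$ afterwards. This process is feasible, and its cost is $T/2+s^5(E(\bar w)+o(1))$.

For the optimal process, $a_\pm\ge0$ gives $h\ge1+|z_1|$. Since also $c_\pm\ge0$,
$$J_0-T/2\ge\int_0^T\big(|z_1|+\tfrac12\ddot z_1^2+\tfrac12|\dot Z|^2\big)dt.$$
Let $w_s(\tau)=s^{-4}z_1(s\tau)$. The two estimates and (3.2) imply

$$w_s''\to\bar w''\text{ in }\mathcal L^2[0,2],\qquad w_s\to\bar w\text{ in }C^1[0,2]. \tag{3.7}$$

By the Cauchy–Schwarz inequality they also imply that $z_1,z_2,Z$ are $O(s^{5/2})$ uniformly on $[0,T]$.

The zeros of $\bar w$ at $0$ and $1$ are simple, and $z_1(0)\ge0$. Hence $t_1/s\to1$ and $s_1/s\to\lambda$. Moreover

$$z_1>0\text{ on }(0,t_1),\quad z_1<0\text{ on }(t_1,t''],\quad z_2<0\text{ on }[t',t_1],\quad z_1(t'')\le-cs^4. \tag{3.8}$$

*Step 2: locking the registers.* Write the costate as $(y_1,y_2,\pi)$ with $\pi=(\pi^X,\pi^Y)$. Let $\alpha_\pm,\beta_\pm,\chi_\pm$ be the sums of the multipliers of the constraints containing $a_\pm,b_\pm,c_\pm$, respectively. Conditions (2.1) include

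$$h=\alpha_++\alpha_-,\qquad g_\pm=\beta_\pm,\qquad c_\pm=\pm y_2+\chi_\pm, \tag{3.9}$$

$$\dot y_1=z_1-\alpha_++\alpha_-,\qquad\dot y_2=z_2-y_1-g_++g_-. \tag{3.10}$$

If $g_+>0$, some constraint containing $b_+$ is active, and then $b_+\le2\|Z\|$. The same holds for $g_-$. Thus $0\le g_\pm\le|z_2|+2\|Z\|$. The costate equation gives $\|\dot\pi\|\le\|Z\|+g_++g_-$, and $\pi(T)=0$. It follows that $g_\pm$ and $\pi$ are $O(s^{5/2})$ uniformly.

When $\dot Y_i\ne0$, only the speed limits of one sign can be active. Stationarity in $\dot Y_i$ then says that $\pi_i^Y$ has the sign of $\dot Y_i$ and that

$$|\pi_i^Y|=|\dot Y_i|+(\text{sum of the multipliers of the speed limits on }\dot Y_i). \tag{3.11}$$

When $\dot Y_i=0$, a speed limit with positive right side is inactive. Therefore $a_+>0$ implies $\alpha_+\le m\|\pi\|+g_+$, and $c_+>0$ implies $\chi_+\le m\|\pi\|$. The same is true with the subscript $-$.

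Since $\alpha_++\alpha_-=h\ge1$, the numbers $a_+$ and $a_-$ cannot both be positive. Their difference is $2z_1$. Together with (3.9) this yields

$$a_\pm=2[\pm z_1]_+,\qquad b_\pm\ge[\pm z_2]_+,\qquad[\pm y_2]_+\le c_\pm\le[\pm y_2+m\|\pi\|]_+. \tag{3.12}$$

Assertion (a) is now proved.

By (3.12), $\ddot z_1-y_2=O(s^{5/2})$. So the functions $s^{-2}y_2(s\tau)$ tend to $\bar w''$ in $\mathcal L^2[0,2]$. By (3.10), $|\dot y_1|\le2$ and $\dot y_2+y_1=O(s^{5/2})$. These functions therefore differ by a uniform $o(1)$ from functions with uniformly bounded second derivatives, and the convergence is uniform on $[0,2]$.

In particular $y_2\le-cs^2$ on $[0,t']$ and $y_2\ge cs^2$ on $[t_1,t'']$. By (3.12), $c_+$ vanishes on the first interval and $c_-$ on the second. Also $a_-=0$ on $[0,t_1]$ and $a_+=0$ on $[t_1,t'']$. Hence $X$ is constant on $[0,t'']$, and $Y$ is constant on each of $[0,t']$ and $[t_1,t'']$.

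*Step 3: bounds on the register costates.* For $j=0,1,2,3$ let
$$W_j=[\,s(\tau_j+\lambda^j\theta_3),\ s(\tau_j+\lambda^j\theta_4)\,].$$
By (3.7), (3.12) and the convergence of $y_2$, we have $a_+,c_+\ge cs^4$ on $W_0$ and $W_2$. Likewise $a_-,c_-\ge cs^4$ on $W_1$ and $W_3$. Furthermore,

$$a_+\ge cs^4\text{ on }[t',\max W_0],\qquad a_-+b_-\ge cs^4\text{ on }[t',\max W_1]. \tag{3.13}$$

The second inequality holds because $\bar w'<0$ on $[\theta,1]$ and $\bar w<0$ on $(1,\tau_2)$.

Let $\tilde Z$ be any register state of size $O(s^6)$. Keep the clock and the five scalar controls of the optimal process. Start the registers from $\tilde Z$ at time $t'$ and make three moves at constant velocity:

- during $W_0$, move $Y$ to $\|\tilde Z\|\mathbf 1$;
- during $W_1$, move $X$ to $0$;
- during $W_2$, move $Y$ to $0$.

At all other times the registers rest. The speeds are $O(s^5)$, so the speed limits hold. The tests in (3.3) hold by (3.13) until the first move ends, and afterwards their left sides are nonpositive. The tests in (3.4) hold by (3.13) until the second move ends, and afterwards $X=0$ and $\Gamma(Y)=0$.

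This process is therefore feasible. Its register cost is at most $K\|\tilde Z\|^2/s$, where $K\ge1$ depends only on $m$ and the fixed clock constants. The symmetric construction works from time $t''$, using $W_1,W_2,W_3$. We now fix
$$\varepsilon=\min\{5^{-6},\,1/(13KL)\}.$$

Inequality (2.2) gives

$$\tfrac12\int_t^T|\dot Z|^2d\tau+\pi(t)\cdot(Z(t)-\tilde Z)\le K\|\tilde Z\|^2/s\qquad\text{for }t=t',\,t''. \tag{3.14}$$

Let $\sigma=\|Y(0)\|$, so that $0<\sigma\le s^6$. The choice $t=t'$, $\tilde Z=Z(t')=Z(0)$ shows that $Z=O(\sigma)$ on $[t',t'']$. Next take $\tilde Z$ to be $Z(t)$ with one coordinate changed by $\pm\sigma$. This shows that $\pi(t')$ and $\pi(t'')$ are $O(\sigma/s)$.

By (3.13), the tests in (3.4) are inactive on $[t',t'']$. On that interval, consequently,

$$\dot\pi^Y=Y-\mu,\qquad\text{and hence}\qquad M_i:=\int_{t'}^{t''}\mu_i\,dt=O(\sigma/s)=O(s^5). \tag{3.15}$$

*Step 4: the register reaches its target.* Put $\Delta=Y(t_1)-\Gamma(X(0))$, and suppose some component of $\Delta$ is negative. Since $a_+=0$ on $[t_1,t'']$, the tests force $b_+>0$ there. The constraint $0\le b_+$ is then inactive, and (3.9) gives $\sum_i\mu_i=g_+\ge-z_2$. Thus
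$$\sum_iM_i\ge-z_1(t'')\ge cs^4,$$
contrary to (3.15). Hence $\Delta\ge0$.

By (3.8), $a_+$ is positive and decreasing on $[t',t_1)$. There the speed limits give

$$\|Y(t)-Y(t_1)\|\le(t_1-t)a_+(t)<a_+(t). \tag{3.16}$$

So the tests in (3.3) are inactive on $[t',t_1)$, and $M_i=\int_{t_1}^{t''}\mu_i\,dt$. By complementary slackness, $\Delta_i>0$ implies $M_i=0$. It remains only to show that every $M_i$ is positive.

*Step 5: the register does not overshoot.* Let $i$ be any index with $M_i=0$. Over $[t',t_1]$, an interval of length at most $s$, the component $Y_i$ rises by at least
$$\Gamma_i(X(0))-Y_i(0)\ge\sigma/L-\varepsilon\sigma\ge\sigma/(2L).$$
By (3.11), $\pi_i^Y\ge\sigma/(2Ls)$ somewhere in that interval. By (3.15), $\pi_i^Y$ varies by only $O(\sigma s)$ on $[t',t'']$. Therefore
$$\pi_i^Y(t'')\ge\sigma/(3Ls).$$
This applies in particular to every index with $\Delta_i>0$, so $\pi^Y(t'')\cdot\Delta\ge0$.

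Suppose an index with $M_i=0$ exists, and let $e_i$ be the corresponding unit vector. Apply (3.14) at $t''$ with
$$\tilde Z=\big(X(0),\ \Gamma(X(0))-\varepsilon\sigma e_i\big),\qquad\|\tilde Z\|\le2\varepsilon\sigma.$$
We obtain
$$\frac{\varepsilon\sigma^2}{3Ls}\le\pi^Y(t'')\cdot(\Delta+\varepsilon\sigma e_i)\le\frac{4K\varepsilon^2\sigma^2}{s}.$$
This contradicts $\varepsilon\le1/(13KL)$. Thus every $M_i$ is positive and $\Delta=0$. Together with (3.16), this proves (b) and (c). □

## 4. Realization of piecewise affine dynamics.

Let $m=d+2$. A register value $R$ will represent the point $\eta(R)=r(R)/\omega(R)$ of $\mathbf R^d$, where
$$r(R)=(R_1-R_m,\dots,R_d-R_m),\qquad\omega(R)=R_{d+1}-R_m.$$

**THEOREM 4.1 (Realization).** *Let $F$ be a continuous piecewise affine map of $[-1,1]^d$ into itself. There exist an admissible $\Gamma$ and a bounded set $\mathcal S$ of initial states, with nonempty interior, from which the optimal processes of $(\mathcal R_\Gamma)$ behave as follows.*

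*There are times $0=t_0<t_1<\cdots$ with limit $t_\infty\le\frac12$. The zeros of $z_1$ in $(0,t_\infty)$ are $t_1,t_2,\dots$, all simple, and the state vanishes on $[t_\infty,1]$. On $[t_k,t_{k+1}]$ the register $X$, for $k$ even, or $Y$, for $k$ odd, has a constant value $R^k$. These values satisfy*
$$R^{k+1}=\Gamma(R^k),\qquad\eta(R^{k+1})=F(\eta(R^k)).$$

*Moreover there is an affine map $\eta\mapsto\xi(\eta)$ of the cube into $\mathcal S$ such that the process from $\xi(\eta)$ has $\eta(R^0)=\eta$.*

*Proof.* Each component of $F$ is a difference of two maxima of finitely many affine functions; see for instance [14]. Homogenizing, we can write
$$\omega F_j(r/\omega)=G_j(r,\omega)-H_j(r,\omega)\qquad\text{for }\omega>0,\ \|r\|\le\omega,$$
where $G_j$ and $H_j$ are maxima of linear forms. For $\gamma>0$ define
$$\Gamma_m=\gamma\Big(\sum_jH_j-N\omega\Big),\qquad\Gamma_{d+1}=\Gamma_m+\gamma\omega,\qquad\Gamma_j=\Gamma_m+\gamma(G_j-H_j)\quad(j\le d).$$
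Each component is a maximum of linear forms in $R$ that vanish at $\mathbf 1$. When $\omega(R)>0$ and $\|\eta(R)\|\le1$,
$$\omega(\Gamma(R))=\gamma\,\omega(R),\qquad\eta(\Gamma(R))=F(\eta(R)).$$

Choose $N$, and then $L\ge3$, so that for such $R$ all components of $\Gamma(R)$ lie in $[-L\gamma\omega,-\gamma\omega]$. These choices do not depend on $\gamma$. Then $\Gamma$ maps
$$\mathcal K=\{R\in\mathcal N\mid\omega(R)>0,\ \|\eta(R)\|\le1\}$$
into itself.

Take $\varepsilon$ from Proposition 3.1. Choose $\gamma$ so small that all the linear forms have $\ell_1$ norm at most $\varepsilon$. Then $\Gamma$ is admissible and $\|\Gamma(R)\|\le\varepsilon\|R\|$. Take the corresponding $\delta$ and fix a positive $s_0\le\min\{\delta,1/6\}$. Let $\mathcal S$ consist of the initial states that satisfy (3.6) with $s=s_0$ and have $X(0)\in\mathcal K$.

Put $R^0=X(0)$. By Proposition 3.1, the state at time $t_1$ is
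$$(0,\,-p_1s_1^3,\,R^0,\,\Gamma(R^0)),\qquad\text{and}\qquad\|R^0\|\le\varepsilon s_0^6\le s_1^6.$$
After the symmetry (3.5), this state satisfies (3.6) with $s=s_1$, and its first register lies in $\mathcal K$. The remainder of the process is optimal on $[t_1,1]$, with the same multipliers. So the proposition applies again.

By induction $s_k\le4^{-k}s_0$ and $t_{k+1}-t_k\le2s_k$. Hence all $t_k$ are below $\frac12$, as the induction requires. The state at $t_k$ tends to $0$. From the zero state the optimal process has $h=1$ and all other variables zero.

For the last assertion, fix clock values that satisfy (3.6) strictly. Put $Y(0)=-\frac12s_0^6\mathbf 1$ and $X(0)=\omega_0((\eta,1,0)-3\cdot\mathbf 1)$, with $\omega_0>0$ small. This defines $\xi(\eta)\in\mathcal S$, which is an interior point of $\mathcal S$ when $\|\eta\|<1$. □

If the forms in $G_j$ and $H_j$ are rational, then $\Gamma$ and $\xi(\cdot)$ can evidently be taken rational.

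*Example* 4.2. (*The tent map.*) For $F(\eta)=1-2|\eta|$ one may take

$$\Gamma=\gamma\,(-3\omega,\ 2|r|-3\omega,\ 2|r|-4\omega),\qquad r=R_1-R_3,\quad\omega=R_2-R_3. \tag{4.1}$$

The regulator then has eight states and eleven controls. The points of $(-1,1)$ whose orbits hit $0$ are the dyadic rationals.

**PROPOSITION 4.3.** *In Example* 4.2, *$\Phi$ is nondifferentiable at every interior point of $\mathcal S$ at which $\eta(X(0))$ is a dyadic rational. Two points of $\mathcal S$ in the same critical region have the same value of $\eta(X(0))$.*

*Proof.* Let $\xi$ be such an interior point, and let $k$ be the first index with $r(R^k)=0$. We describe the case of even $k$; the other is symmetric. Put $t_k''=t_k+(1+\lambda\theta)s_k$. By Proposition 3.1(c), there is a compact interval $W\subset(t_{k+1},t_k'')$ with $\int_W\mu_3\,dt>0$.

Let $\xi_\pm$ be obtained by adding $\pm\nu$ to $X_1(0)$, with $\nu>0$ small. The first $k$ iterations are locally linear, so the corresponding register values satisfy $r(R_\pm^k)=\pm b\nu$ for a constant $b\ne0$.

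As $\nu\to0$, the functions $z_1$ converge in $C^1$ by Proposition 2.1. Their first $k+1$ zeros, being simple, converge too, as do the scales $s_j$. So for small $\nu$ the perturbed processes have $X=R_\pm^k$ throughout $W$.

Let $\ell$ be either of the two linear forms in $\Gamma_3$. On $W$, the slack of the corresponding inequality in the process from $\xi_\pm$ is at least $\Gamma_3(R^k_\pm)-\ell(R^k_\pm)$. These two quantities add up to $4\gamma|b|\nu$. Apply (2.2) at $t=0$ to both perturbed processes and add. The costate terms cancel, leaving
$$\Phi(\xi_+)+\Phi(\xi_-)-2\Phi(\xi)\ge4\gamma|b|\,\nu\int_W\mu_3\,dt.$$
The right side is a positive multiple of $\nu$, so $\Phi$ is not differentiable at $\xi$.

For the second assertion, note that $z_1=0$ exactly when all speed limits containing $a_+$ or $a_-$ are active. A homeomorphism that matches active sets must therefore match the times $t_k$.

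Just after $t_{k+1}$, say with $k$ even, we have $a_+=0$, $Y=\Gamma(X)$ and $z_2<0$. Then $g_+=b_+-z_2>0$, so by (3.9) some constraint containing $b_+$ is active. This forces $b_+=0$. The inequality belonging to a form $\ell$ in $\Gamma_3$ is thus active exactly when $\ell(R^k)=\Gamma_3(R^k)$.

The active sets therefore determine the sign of $\eta(R^k)$ for every $k$. The distance between two orbits of the tent map with the same signs doubles at each step, so the orbits coincide. □

The next construction makes the entire orbit visible in the control at time $0$. Adjoin to $(\mathcal R_\Gamma)$ a state $z_3$, a control $u_3=\dot z_3$, and the constraint

$$\tfrac12r_1(X)\le z_3+a_-. \tag{4.2}$$

The new variables enter the cost as in $(\mathcal R)$. Controllability and (1.1) are preserved.

**PROPOSITION 4.4.** *In the setting of Theorem* 4.1, *let the original variables start in $\mathcal S$, and put $\eta=\eta(X(0))$.*

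(a) *If $z_3(0)=0$, then $u_3(0)=0$ if and only if the first component of $F^k(\eta)$ is nonpositive for all even $k\ge0$.*

(b) *If $z_3(0)>1$, then* (4.2) *is never active and the original variables follow their former optimal process.*

*Proof.* Consider the optimal process of $(\mathcal R_\Gamma)$, and let $k$ be even. On $[t_k,t_{k+1}]$ we have $X=R^k$ and $a_-=0$. At each time in $[t_{k+1},t_{k+2}]$, Proposition 3.1(b) gives either $X=R^k$ or $\|X-R^{k+2}\|\le a_-$. Since $R^k\to0$, it follows that

$$\max_{0\le t\le1}\big[\tfrac12r_1(X)-a_-\big]=\sup_{k\text{ even}}\tfrac12r_1(R^k). \tag{4.3}$$

If the orbit condition in (a) holds, this process with $z_3\equiv0$ satisfies (4.2). It is then optimal in the enlarged problem, and $u_3(0)=0$.

Conversely, let $\zeta\ge0$ be the multiplier of (4.2) in the enlarged problem. By (2.1), $\ddot z_3=z_3-\zeta$ and $\dot z_3(1)=0$. If $z_3(0)=u_3(0)=0$, then
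$$0=\dot z_3(1)=-\int_0^1\cosh(1-t)\,\zeta(t)\,dt.$$
Hence $\zeta=0$ and $z_3\equiv0$. The remaining variables then satisfy (2.1) for $(\mathcal R_\Gamma)$, so they form its optimal process. Now (4.2) and (4.3) give the orbit condition.

In (b), the unconstrained optimum for $z_3$ is $z_3(0)\cosh(1-t)/\cosh1$. This exceeds $\frac12$, and hence exceeds the quantity (4.3). □

## 5. Failure of synthesis and a criterion for penalties.

We can now assemble the example announced in §1.

**THEOREM 5.1.** *There is a regulator $(\mathcal R)$ with rational coefficients, ten states and fourteen controls, such that $(A,B)$ is controllable, $q<0$, condition* (1.1) *holds, and the following are true.*

(a) *There is a nonempty bounded open set $\Omega$ in which the points of nondifferentiability of $\Phi$ are dense.*

(b) *The intersection of each critical region with $\Omega$ lies in a hyperplane.*

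(c) *There is a line segment of initial states on which the zeros of one component of $\kappa$ form a Cantor set. Consequently the state space cannot be covered by countably many analytic submanifolds on each of which $\kappa$ is analytic.*

*Proof.* Begin with Example 4.2, enlarged by (4.2). On $\operatorname{int}\mathcal S\times(1,2)$, Proposition 4.4(b) shows that the value function is the former one plus a quadratic in $z_3(0)$, and the active sets are unchanged. Proposition 4.3 gives (a) and (b).

For (c), use the segment of states $(\xi(\eta),0)$ with $|\eta|\le1$. A point of $[-1,0]$ is returned to $[-1,0]$ by $F^2$ exactly when it lies in $[-1,-\frac34]$ or $[-\frac14,0]$. Each of these intervals is mapped affinely onto $[-1,0]$. By Proposition 4.4(a), the zeros of $u_3(0)$ on the segment therefore form a Cantor set.

If $\kappa$ is analytic on an analytic submanifold, the part of this Cantor set in the submanifold is locally the common zero set of analytic functions of $\eta$. It contains no interval, so it is discrete and hence countable. Countably many such parts cannot exhaust the Cantor set.

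It remains to arrange $q<0$. The system so far has nine states, twelve controls, and $q\le\mathbf 1$. Add a state $z_4$ and controls $u_4=\dot z_4$ and $u_5$. Replace the constraints by
$$Cx+Du+(u_5-z_4)\mathbf 1\ge q-2\cdot\mathbf 1,\qquad u_5-z_4\ge-2.$$
The right sides are now negative, (1.1) holds, and controllability persists.

On the bounded set of initial states used above, the former multipliers $v$ are uniformly bounded. Put
$$z_4(t)=1+(z_4(0)-1)\frac{\cosh(\sqrt2(1-t))}{\cosh\sqrt2},\qquad u_5=z_4-2.$$
For $z_4(0)$ large enough, $u_5\ge\mathbf 1\cdot v$ throughout $[0,1]$. Keep the former process and multipliers, and give the last constraint the multiplier $u_5-\mathbf 1\cdot v$. Since $\ddot z_4=z_4+u_5$ and $\dot z_4(1)=0$, conditions (2.1) hold.

The former variables thus have the same optimal process and the same slacks as before, and the value changes by a quadratic in $z_4(0)$. For (a) and (b), let $z_4(0)$ range over a bounded open interval of large values. For (c), fix one such value. □

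For $(\mathcal R)$, then, the linear independence in Theorem 2.2(a) cannot be dropped, even under (1.1). For penalties there is a complete answer.

**THEOREM 5.2 (Criterion for Synthesis).** *For a finite function $\rho=\rho_{V,Q}$ the following are equivalent.*

(a) *$Q$ is positive definite on the subspace parallel to the affine hull of $V$.*

(b) *$\rho$ is differentiable.*

(c) *Every problem $(\mathcal P_\rho)$, in any dimension and with any number of penalty terms, has a piecewise analytic synthesis.*

(d) *In every such problem, $\Phi$ is differentiable on a dense open set.*

*When these conditions fail, some problem $(\mathcal P_\rho)$, with controllable dynamics and unrestricted controls, has properties* (a) *and* (c) *of Theorem* 5.1.

*Proof.* The subgradients of $\rho$ at $s$ are the maximizers in its definition. Under (a) the maximizer is unique, which gives (b). If (a) fails, take $v$ in the relative interior of $V$ and $w\ne0$ parallel to $V$ with $Qw=0$. At $s=Qv$, all points $v+\tau w$ with $|\tau|$ small are maximizers, so (b) fails.

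Theorem 2.2 gives (b) ⇒ (c). Also (c) ⇒ (d), because the open pieces of a locally finite partition into submanifolds have dense union. It remains to prove the last assertion, which contains (d) ⇒ (b).

If $\rho$ is not differentiable, its restriction $\varphi(\tau)=\rho(\bar s+\tau w)$ to some line has a jump $j>0$ in its derivative at $0$. Since $\varphi$ is piecewise linear-quadratic, it agrees with a quadratic polynomial $\varphi_0$ on some interval $[-\tau_0,0]$ with $\tau_0>0$.

Take the regulator of Theorem 5.1, and a bounded set of initial states containing $\Omega$ and the segment. Write $e=q-Cx-Du$. Choose $M>0$ so that on this set all multipliers satisfy $v_i\le Mj$. For a large integer $N$ define
$$I(x,u)=\tfrac12|x|^2+\tfrac12|u|^2+N\sum_i\big[\varphi(Me_i/N)-\varphi_0(Me_i/N)\big].$$
The terms in $\varphi_0$ change the Hessian of the quadratic part by $O(1/N)$, so that part stays positive definite. Each term $N\varphi(Me_i/N)$ is a sum of $N$ penalty terms. Thus $I$ is the integrand of a problem $(\mathcal P_\rho)$, and in particular it is convex.

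For $N$ large, the optimal processes of the regulator satisfy $-\tau_0<Me_i/N\le0$. Along them, $I$ equals the running cost of the regulator. The directional derivative of the $i$th added term is $0$ where $e_i<0$, and is $Mj[\delta e_i]_+\ge v_i\,\delta e_i$ where $e_i=0$. Hence
$$(x-C^*v,\ u-D^*v)\in\partial I(x,u).$$
By (2.1) this says $(\dot y+A^*y,\ B^*y)\in\partial I(x,u)$, with $y(1)=0$. Integrating the subgradient inequality shows that the same processes are optimal for $I$. The two problems therefore have the same $\Phi$ and $\kappa$ on the chosen set. □

*Example* 5.3. (*Common penalties.*) The sum of squared violations $\frac12\sum_i[s_i]_+^2$ satisfies the criterion. So do the penalties of [7, Example 3.5] when the diagonal entries of $Q$ are all positive. The exact penalty $[s]_+$ does not. Neither does the squared largest violation $\frac12[\max_is_i]_+^2$ of two or more constraints, which corresponds to $V=\mathbf R^\ell_+$ and $Q=\mathbf 1\mathbf 1^*$.

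The freedom to prescribe $F$ has one further consequence.

**COROLLARY 5.4.** *There is a controllable regulator $(\mathcal R)$ with rational coefficients, satisfying* (1.1) *and $q<0$, for which no algorithm decides whether a specified component of $\kappa$ vanishes at a given rational state.*

*Proof.* Siegelmann and Sontag [19] simulate a universal Turing machine by a map $F(\eta)=\operatorname{sat}(W\eta+w)$. Here $W$ and $w$ are rational, and $\operatorname{sat}(\tau)=[\tau]_+-[\tau-1]_+$ acts componentwise. The input is encoded in a rational point of $[0,1]^d$. A designated component, which we take to be the first, stays zero along the orbit exactly when the machine does not halt.

Apply Theorem 4.1 to this map on $[-1,1]^d$, and adjoin (4.2). Arrange $q<0$ as in the proof of Theorem 5.1, with a fixed rational $z_4(0)$. By Proposition 4.4(a), the machine fails to halt from $\eta$ exactly when $u_3(0)=0$ at both of the states corresponding to $\xi(\eta)$ and $\xi(F(\eta))$. □

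The irregularity obtained here occupies an open set of initial states, but the coefficients are special, and nothing is claimed about its persistence when they are perturbed. For the feedback we have excluded piecewise analyticity; we have not shown that its points of nondifferentiability are dense in an open set. The construction also relies on mixed constraints. It leaves open whether Theorem 5.1 has a counterpart with separate constraints on states and controls.
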